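# A Geiringer-like Theorem with Selection and Drift: Quadratic Bloat and Its Limit for Subtree Crossover under Weak Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose –** Geiringer-like theorems describe recombination acting alone. For the standard non-homologous operator, subtree crossover, the central questions involve selection: why do programs grow, how fast, and does the growth stop? Langdon predicted quadratic growth and later conjectured that finite populations impose a limit. We settle both questions in the limit of weak selection and large populations.

**Design/Methodology/Approach –** We study generational genetic programming with uniformly chosen crossover points, population size $N$ and fitness $1+s\varphi$, where $\varphi$ is bounded. An entropy estimate identifies the fast equilibrium of crossover. A counting estimate for cuts of a tree prevents the genetic material from escaping into a few huge programs.

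**Findings –** As $s\to0$ and $N\to\infty$, the mean numbers of primitives obey a closed differential equation or diffusion. Assume further that no primitive is unary and that $\varphi$ is regular in a sense defined below. This includes every penalty on finitely many programs and every Boolean problem over NAND or NOR. Without drift, the limiting mean size divided by the square of time always converges to a finite limit. For large initial programs with a positive bloat coefficient, size grows quadratically and depth linearly, with explicit constants. With drift, size remains of order at most $1+(Ns)^2$ in probability. For large $Ns$ and a positive coefficient we identify the limiting fluctuations and their stationary law.

**Practical implications –** The sign and speed of bloat in this regime are given by one coefficient, which we compute for small-program penalties and for NAND trees.

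**Originality/value –** To our knowledge this is the first proof of a growth exponent for standard subtree crossover on branching programs under selection. The limit $s\to0$, $N\to\infty$ is taken before the long-time limit. Fixed selection strength is not covered.

## 1. Introduction

Geiringer's theorem [2] says that repeated recombination forgets everything about a population except its conserved frequencies. Mitavskiy and Rowe [3] extended it to genetic programming (GP) with homologous crossover. Mitavskiy, Rowe and Cannings [1] treated a non-homologous crossover of rollouts, using the conservation of total length to control long individuals. These results concern recombination without selection. Their promise is that the conserved quantities might be all one needs to follow when selection is present. We carry this out for subtree crossover and apply it to bloat, the persistent growth of programs during a run.

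Much is known about bloat empirically. Langdon [4] predicted that depth grows linearly and size quadratically with the number of generations. His long runs [5] suggest that random sampling eventually stops the growth. Poli, Langdon and Dignum [6] identified the Lagrange distributions as the equilibria of subtree crossover. The resulting crossover bias theory [7] attributes bloat to selection against the many small programs these distributions contain. The size evolution equation of Poli and McPhee [8] is exact, but it is not closed, since it involves the whole current population. The rigorous growth bounds known to us concern mutation [9] or a concatenation operator [10].

We close the size evolution equation under weak selection. For large programs it becomes
$$\frac{d(\text{mean size})}{d(\text{generation})}\approx s\,\kappa\cdot(\text{mean depth}),$$
where $\kappa$ measures the advantage of large random programs over small ones. Depth is of the order of the square root of size, so a positive $\kappa$ gives quadratic growth. Genetic drift then stops the growth after order $N$ generations, at a size of order $(Ns)^2$.

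Several ideas are borrowed. Reduction to a manifold of recombination equilibria is due to Nagylaki [11], and its diffusion counterpart to Ethier and Nagylaki [12]. Both have finitely many genotypes. The use of entropy follows Rabinovich, Sinclair and Wigderson [13] and Caputo and Sinclair [14]. Langdon [15] studied the convergence of fitness distributions for large random programs.

The new difficulty is that sizes are unbounded. The Markov inequality used in [1] shows that huge individuals are rare. We need more, namely that they carry a negligible share of the mean and of the variance.

## 2. Overview

Section 3 defines the algorithm. Section 4 states the three theorems and gives examples, and a reader interested only in the predictions may stop there. Section 5 derives the Geiringer-like theorem (Theorem 6). Section 6 derives the quadratic law (Theorem 9) and the limit to bloat (Theorem 10). Section 7 lists what remains open.

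## 3. Programs, Contexts and Subtree Crossover

Let $F$ be a finite set of primitives, where $f$ has arity $a_f$. Assume that there is a terminal, meaning a primitive of arity $0$, and that $a=\max_f a_f\ge2$. A *program* is a finite ordered tree labelled by primitives in accordance with their arities. Write $k_f(T)$ for the number of nodes labelled $f$, and $n=|T|$ for the size. Every program satisfies
$$\sum_f(1-a_f)k_f(T)=1.\tag{1}$$
For a distribution $p$ on programs put $M(p)=E_pk$ and $\mu(p)=E_pn$. By (1), $M(p)$ lies in
$$\mathcal M=\Big\{M\in[0,\infty)^F:\ \sum_f(1-a_f)M_f=1\Big\}.$$
We compare distributions in the norm $\|p-p'\|=\sum_T|T|^2|p(T)-p'(T)|$.

A *context* $C$ is a program with one subtree replaced by a hole, and $|C|$ counts its labelled nodes. Filling the hole with $S$ gives $C\circ S$. Pairs $(C,S)$ correspond bijectively to programs with a marked node.

**Definition 1.** The *cut law* of $p$ is $P(C,S)=p(C\circ S)/|C\circ S|$. Its marginals are $P_C$ and $P_S$. The *crossover* $Qp$ is the law of $C\circ S$ when $C\sim P_C$ and $S\sim P_S$ are independent. In particular $M(Qp)=M(p)$.

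**Definition 2.** Fix a function $\varphi$ from programs to $[0,1]$, a strength $s\in[0,1]$, and $N\in\mathbb N\cup\{\infty\}$. Put
$$\tilde p(T)=p(T)\,\frac{1+s\varphi(T)}{1+sE_p\varphi}.$$
Given $p_t$, the next population $p_{t+1}$ is the empirical distribution of $N$ independent samples from $Q\tilde p_t$. For $N=\infty$ it is $Q\tilde p_t$ itself.

This is ordinary generational GP with proportional selection. Each child has two independently selected parents, and a uniformly chosen subtree of the first is replaced by a uniformly chosen subtree of the second. There is no mutation and no size limit.

## 4. Mathematical Framework and Statement of the Theorems

### 4.1. Lagrange Distributions

For a probability vector $q$ on $F$ write
$$\lambda=\sum_fq_fa_f,\qquad \varepsilon=1-\lambda,\qquad \beta=\sum_fq_fa_f(a_f-1),\qquad q^T=\prod_fq_f^{k_f(T)}.$$
Call $q$ *subcritical* if $\lambda<1$ and *critical* if $\lambda=1$. In either case, provided some terminal has positive weight, $q^T$ is a probability distribution. It is the law of the Galton–Watson tree grown with independent labels of law $q$.

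**Definition 3.** For subcritical $q$, the *Lagrange distribution* is $\pi_q(T)=\varepsilon|T|q^T$.

For functions of a single arity this is the family of [6].

**Proposition 4.** *Each $\pi_q$ is a probability distribution whose cut law is a product, so $Q\pi_q=\pi_q$. Under the cut law, the marked node has mean depth $\lambda/\varepsilon$. Moreover*
$$\mu(\pi_q)=\frac{\beta+\varepsilon(2-\varepsilon)}{\varepsilon^2},\qquad M_f(\pi_q)=q_f\,\mu(\pi_q)+\frac{q_f(a_f-\lambda)}{\varepsilon}.\tag{2}$$
*The map $q\mapsto M(\pi_q)$ is a bijection from the subcritical vectors onto $\mathcal M$, with a smooth inverse. The map $q\mapsto\pi_q$ is continuous in $\|\cdot\|$. If $g$ is bounded by a power of the size, then $E_{\pi_q}g$ is smooth in $q$.*

**Definition 5.** Let $\pi[M]$ be the Lagrange distribution with mean counts $M$. Define the vector and the matrix
$$b(M)=\operatorname{Cov}_{\pi[M]}(k,\varphi),\qquad \Gamma(M)=\operatorname{Cov}_{\pi[M]}(k,k).$$

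### 4.2. The Statement of the Geiringer-like Theorem

**Theorem 6 (The Geiringer-like theorem with selection and drift).** *Consider a sequence of processes as in Definition 2, with the same $\varphi$, and time scales $\delta\to0$ such that*
$$s/\delta\to\gamma<\infty,\qquad 1/(N\delta)\to\eta<\infty.$$
*Suppose that the initial populations are deterministic, that $E_{p_0}n^3$ is bounded, and that $M(p_0)$ converges to a vector with positive coordinates. Then the following hold.*

*(a) For every $\tau_1$, the quantity $\delta\sum_{t<\tau_1/\delta}\|p_t-\pi[M(p_t)]\|$ tends to $0$ in probability.*

*(b) The processes $M(p_{\lfloor\tau/\delta\rfloor})$ are tight. Every limit is continuous and solves the martingale problem on $\mathcal M$ for*
$$\mathcal L=\gamma\sum_fb_f\,\partial_f+\frac\eta2\sum_{f,g}\Gamma_{fg}\,\partial_f\partial_g.$$
*Its law is uniquely determined up to the first time a coordinate vanishes.*

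*(c) If $\eta=0$, the processes converge in probability, uniformly on bounded intervals, to the unique solution of $M'=\gamma b(M)$.*

Two choices of scale matter. If $Ns\to\infty$, take $\delta=s$, which gives $M'=b(M)$. If $Ns\to\gamma$, take $\delta=1/N$, which gives $\eta=1$.

### 4.3. The Statement of the Laws of Bloat

**Throughout this subsection and Section 6, no primitive has arity one.** Then $\beta\ge\lambda$, and (2) gives
$$1\le\varepsilon\sqrt\mu\le a.\tag{3}$$
Thus large programs correspond to nearly critical $q$.

Let $\nabla_f$ be the derivative with respect to $q$ in the direction $e_f-q$, and put $\mathcal D=\sum_fq_fa_f\nabla_f$. So $\mathcal D$ differentiates in the direction $(q_f(a_f-\lambda))_f$, which favours larger arities.

**Definition 7.** Let $\Phi(q)=E_{\pi_q}\varphi$. The *bloat coefficient* is $\kappa=\mathcal D\Phi$. We call $\varphi$ *regular* at a critical vector $q^*$ if $\Phi$ extends to a $C^1$ function on a neighbourhood of $q^*$ in the hyperplane $\sum_f q_f=1$. In that case $\kappa$ extends continuously to the nearby critical vectors.

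**Proposition 8.** *(a) If $\varphi$ equals a constant $\varphi_\infty$ outside a finite set of programs, then it is regular at every critical $q$, and there*
$$\kappa=\beta\sum_T(\varphi_\infty-\varphi(T))\,|T|\,q^T.$$

*(b) Suppose that the primitives are operations on a finite set of values and that $\varphi(T)$ depends only on the value of $T$. Let $q^*$ be critical. If some context built from the support of $q^*$ has a value independent of the value put in its hole, then $\varphi$ is regular at $q^*$.*

For a Boolean problem the values are truth tables. NAND and any one terminal can build FALSE, and $\mathrm{NAND}(\square,\mathrm{FALSE})$ is constant. The same holds dually for NOR. Hence every Boolean problem over NAND, NOR or both is regular at every critical vector. Over a larger Boolean function set, it is regular wherever NAND or NOR has positive weight.

Given a path $M(\tau)$, write $\mu(\tau)=\sum_fM_f(\tau)$, and let $q(\tau)$ be the parameter of $\pi[M(\tau)]$.

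**Theorem 9 (The quadratic law).** *Let $M'=b(M)$. Then $\mu'=\kappa/\varepsilon$, and the following hold.*

*(a) Suppose that $\varphi$ is regular at a critical $q^*$ and $\kappa(q^*)>0$. If $\mu(0)$ is large enough and $M(0)/\mu(0)$ is close enough to $q^*$, then $q(\tau)$ converges to a critical $q^\infty$ with $\kappa(q^\infty)>0$. With $\kappa$ and $\beta$ evaluated at $q^\infty$, the mean size and mean depth satisfy*
$$\mu(\tau)\sim\frac{\kappa^2}{4\beta}\,\tau^2,\qquad \frac\lambda\varepsilon\sim\frac{\kappa}{2\beta}\,\tau.$$

*(b) Suppose that $\varphi$ is regular at every critical vector. Then for every initial condition, $\lim_{\tau\to\infty}\mu(\tau)/\tau^2$ exists and is finite. If it is positive, the conclusions of (a) hold.*

**Theorem 10 (The limit to bloat).** *Let $M(\tau)$ be a continuous solution of the martingale problem for $\mathcal L$, with $\eta=1$ and a deterministic initial value.*

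*(a) If $\varphi$ is regular at every critical vector, there is a constant $c_0=c_0(F,\varphi)$ such that, for all $\tau$,*
$$\mathbb E\sqrt{\mu(\tau)}\le e^{-\tau/4}\sqrt{\mu(0)}+c_0(1+\gamma).$$

*(b) Suppose that $\varphi$ is regular at a critical $q^*$ and $c=\kappa(q^*)/(2\sqrt{\beta(q^*)})>0$. Let $\gamma\to\infty$ with $M(0)/\mu(0)\to q^*$ and $\sqrt{\mu(0)}/\gamma\to X_0>0$. Then $\sqrt{\mu(\tau)}/\gamma$ converges in law, on bounded intervals, to the solution of*
$$dX=\Big(c-\frac X4\Big)d\tau+\frac{X}{\sqrt2}\,dW,\qquad X(0)=X_0.\tag{4}$$
*As $\tau\to\infty$, $X(\tau)$ converges in law to $4c/G$, where $G$ has density $ue^{-u}$ on $(0,\infty)$.*

**Example 11 (Crossover bias).** Let all functions be binary. Give lone terminals $\varphi=0$ and all other programs $\varphi=1$. At criticality $\beta=1$ and $\kappa=1/2$. Also $\mu'=\pi[M](n=1)\,(\mu-1)$, so every trajectory with $\mu(0)>1$ tends to infinity. In terms of generations $t$, Theorem 9 gives mean size $(st)^2/16$ and mean depth $st/4$. Theorem 10 gives a stationary size distributed as $(Ns/G)^2$. These statements hold in the iterated limits of the theorems.

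**Example 12 (NAND trees).** Let $\varphi$ be the fraction of inputs on which a NAND tree agrees with a Boolean target $h$. Put $\theta=q_{\rm NAND}$. For a fixed input, let $r$ be the fraction of terminal weight on true variables. The probabilities $u$ and $z$ of output $1$, under $q^T$ and $\pi_q$ respectively, satisfy
$$u=(1-\theta)r+\theta(1-u^2),\qquad z=\varepsilon u+2\theta(1-uz).$$
The second equation is the one derived in Subsection 6.2. At criticality $\theta=1/2$ and $\mathcal D=\frac12\partial_\theta$ with $r$ fixed. Differentiating gives
$$\kappa=\operatorname*{average}_{\text{inputs}}\ (2h-1)\,\frac{(w-1)(1+w-w^2)}{w^3},\qquad w=\sqrt{2+r}.$$
With one variable $x$ and target $\neg x$, we get $\kappa\approx0.049$, so large programs bloat. With target $x$ the sign is reversed.

## 5. Deriving the Geiringer-like Theorem

### 5.1. The Lagrange Family

*Proof of Proposition 4.* The cut law of $\pi_q$ is $\varepsilon q^Cq^S$, which is a product.

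A context is a sequence of levels along the path from the root to the hole. Each level consists of a primitive $f$, one of its $a_f$ argument positions, and $a_f-1$ side trees. The total weight of a level is $\lambda$. Therefore $\sum_Cq^C=1/\varepsilon$, and the number of levels is geometric with mean $\lambda/\varepsilon$.

On average the path contains $a_fq_f/\varepsilon$ copies of $f$ and carries $\beta/\varepsilon$ side trees. Each side tree, and $S$ itself, is a Galton–Watson tree with $q_f/\varepsilon$ copies of $f$ on average. With $y=\beta/\varepsilon$ this gives
$$M_f=q_f(y+a_f+1)/\varepsilon,\tag{5}$$
which is equivalent to (2). It follows from (5) that
$$y+1=\sum_f\frac{(1-a_f)^2M_f}{y+a_f+1}.\tag{6}$$

Conversely, take $M\in\mathcal M$. The right side of (6) decreases in $y$. At $y=0$ it is at least $1$, because the terminal coordinates of $M$ sum to at least $1$. So (6) has a unique root $y\ge0$, which is smooth in $M$ by the implicit function theorem.

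Put $r_f=M_f/(y+a_f+1)$. Then $\sum_f(1-a_f)^2r_f=y+1$. Writing $y+a_f+1=(y+2)-(1-a_f)$ in the constraint defining $\mathcal M$ gives $\sum_f(1-a_f)r_f=1$. Hence $q=r/\sum_fr_f$ has $\varepsilon=1/\sum_fr_f$ and $\beta=y\varepsilon$, and it satisfies (5). This is the required inverse.

Finally, for subcritical $q$ choose $u>1$ with $\sum_fq_fu^{a_f}<u$. The inequality persists for all nonnegative weight vectors $w$ near $q$. Induction on height then gives $\sum_Tw^T\le u$. So the power series in question converge in a neighbourhood of $q$, which proves continuity and smoothness. ∎

### 5.2. Entropy and the Size of a Random Cut

Fix a Lagrange distribution $\pi^\circ$ whose parameters are all positive. Then $\log(1/\pi^\circ(T))$ is at most a constant times $|T|$. Let $K(p)=\mathrm{KL}(p\,\|\,\pi^\circ)$, which is finite when $\mu(p)$ is. Let $I(p)$ be the mutual information of $C$ and $S$ under the cut law of $p$.

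**Lemma 13.** *If $\mu(p)<\infty$, then $K(Qp)\le K(p)-I(p)$.*

*Proof.* Let $\Pi$ be the cut law of $\pi^\circ$. The density of $P$ with respect to $\Pi$ is $(p/\pi^\circ)(C\circ S)$. Since $\Pi$ is a product,
$$K(p)=\mathrm{KL}(P\,\|\,\Pi)=I(p)+\mathrm{KL}(P_C\otimes P_S\,\|\,\Pi).$$
The map $(C,S)\mapsto C\circ S$ sends the last two measures to $Qp$ and $\pi^\circ$, and it cannot increase their relative entropy. ∎

Define $H(p)=E_p[n^2\log^+(n/2a)]$.

**Lemma 14.** *For all $A,\alpha>0$ there is $\alpha'>0$ such that $H(p)\le A$ and $I(p)\le\alpha'$ imply $\|p-\pi[M(p)]\|\le\alpha$.*

*Proof.* The set $\{H\le A\}$ is compact in $\|\cdot\|$. If the claim fails, there are counterexamples $p_j\to p$ with $I(p_j)\to0$. By Pinsker's inequality the cut law of $p$ is a product. Since $\pi[\cdot]$ is continuous, it suffices to show that $p$ is a Lagrange distribution.

Let $q$ be the law of the label of the marked node. By (1), $\sum_f(1-a_f)q_f=E_p[1/n]>0$, so $q$ is subcritical.

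Let $\nu(T)$ be the probability distribution proportional to $p(T)/|T|$. Write programs in prefix notation, and let $\nu[w]$ be the probability that a program begins with the word $w$. Under the cut law, the probability that the marked node has label $f$ and is preceded by exactly the word $w$ is proportional to $\nu[wf]$.

The preceding word is a function of $C$, and the label is a function of $S$. Their independence gives $\nu[wf]=\nu[w]q_f$ for every proper prefix $w$ of a program. Thus $\nu(T)=q^T$ and $p=\pi_q$. ∎

Entropy alone does not bound $H$. The next lemma does: a large program sheds, on average, at least a logarithmic number of nodes at each cut.

**Lemma 15.** *If a program of size $n$ is cut at a uniformly chosen node, then*
$$E\big[|C||S|\big]\ge\frac n{8a}\log^+\frac n{2a}.$$
*Consequently, for each $R$ there is $C_R$ such that $\mu(p)\le2R$ and $E_pn^3<\infty$ imply*
$$E_{Qp}n^3\le E_pn^3+C_R-\frac{H(p)}{4a}.\tag{7}$$

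*Proof.* We may assume $n>2a$. Let $1\le j\le\sqrt{n/2a}$, and suppose that $m$ nodes have subtrees of size at least $j$. The other nodes form at most $am$ subtrees, each of size at most $j-1$. Hence $n\le amj$.

The nodes with $|C|<j$ have $|S|>n/2$. They lie on one path and have distinct values of $|C|$, so there are at most $j$ of them. Therefore
$$\Pr\big(\min(|C|,|S|)\ge j\big)\ge\frac1{aj}-\frac jn\ge\frac1{2aj}.$$
Summing over $j$ gives $E\min(|C|,|S|)\ge\frac1{4a}\log\frac n{2a}$. The larger of $|C|$ and $|S|$ is at least $n/2$, which proves the first claim.

Crossover keeps the marginal laws of $C$ and $S$. Taking expectations under the cut law,
$$E_{Qp}n^3-E_pn^3=3E|C|^2\,E|S|+3E|C|\,E|S|^2-3E\big[n|C||S|\big]\le12R\,E_pn^2-\frac{3H(p)}{8a}.$$
Now use $12Rn^2\le\frac1{8a}n^2\log^+\frac n{2a}+C_R$. ∎

### 5.3. Deriving Theorem 6

Write $M_t=M(p_t)$ and $r_t=Q\tilde p_t$. Fix $\tau_1$ and $R$. Let $t_1=\lceil\tau_1/\delta\rceil$, and let $\zeta$ be the first time $\mu(p_t)>R$. The process $(1+s)^{-t}\mu(p_t)$ is a nonnegative supermartingale, and $st_1$ is bounded. Hence
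$$\Pr(\zeta\le t_1)=O(1/R),\tag{8}$$
uniformly along the sequence.

For a process $Z_t$ put
$$\langle Z\rangle=\delta\,\mathbb E\sum_{t<t_1\wedge\zeta}Z_t.$$
Below, $B$ denotes constants that may depend on $R$ and $\tau_1$ but not on $\delta$. We repeatedly use $|\tilde p/p-1|\le s$.

*Step 1: moments.* Let $A_t=E_{p_t}n^3$. Sampling preserves conditional expectations, so (7) gives, for $t<\zeta$,
$$\mathbb E[A_{t+1}\mid p_t]\le(1+s)A_t+C_R-H(\tilde p_t)/4a.$$
Multiply by $(1+s)^{-t-1}$ and sum up to $t_1\wedge\zeta$. This yields
$$\langle H(\tilde p)\rangle\le B.\tag{9}$$
A child is at most twice as large as its larger parent. So, for $\Lambda>4a$,
$$\big\langle E_r[n^2;\,n>\Lambda]\big\rangle\le B/\log(\Lambda/4a).\tag{10}$$

*Step 2: entropy.* Selection increases $K$ by at most
$$sE_p|\log(p/\pi^\circ)|+s\le2sE_p\log(1/\pi^\circ)+s\le Bs.$$
Crossover decreases it by at least $I(\tilde p_t)$.

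For finite $N$, let $\hat r$ be the empirical distribution of $N$ samples from $r=r_t$. Sampling increases $K$, in conditional expectation, by
$$\mathbb E\,\mathrm{KL}(\hat r\,\|\,r)=\sum_Tr(T)\,\mathbb E\log\frac{1+\mathrm{Bin}(N-1,r(T))}{Nr(T)}\le\sum_Tr(T)\log\Big(1+\frac1{Nr(T)}\Big).$$
Each term is at most $1/N$. For $|T|>\Lambda$ we use instead
$$r\log(1+1/r)\le r\log(1+1/\pi^\circ)+\pi^\circ.$$
This is clear when $r\ge\pi^\circ$, and otherwise follows from $r\log(\pi^\circ/r)\le\pi^\circ$. The increase is therefore at most
$$\frac{\#\{T:|T|\le\Lambda\}}N+B\,E_r[n;\,n>\Lambda]+\pi^\circ(n>\Lambda).$$
By (10), its average $\langle\cdot\rangle$ tends to $0$: first pass along the sequence, then let $\Lambda\to\infty$. Since $K\ge0$ and $K(p_0)$ is bounded, telescoping gives
$$\langle I(\tilde p)\rangle\to0.\tag{11}$$

*Step 3: closeness to the Lagrange family.* Let $d_t=\|\tilde p_t-\pi[M(\tilde p_t)]\|$. Fix $A$ and $\alpha$. By Lemma 14, (9) and (11), the event $\{d_t>\alpha\}$ has average weight at most $B/A+o(1)$. For $t<\zeta$ and $\Lambda>2a$ we always have
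$$d_t\le B+\Lambda^2+H(\tilde p_t)/\log(\Lambda/2a).$$
Consequently
$$\limsup\langle d\rangle\le B\alpha+(B+\Lambda^2)\frac BA+\frac B{\log(\Lambda/2a)}.$$
Let $A\to\infty$, then $\Lambda\to\infty$ and $\alpha\to0$. We obtain $\langle d\rangle\to0$.

Replacing $\tilde p_t$ by $p_t$ costs at most $sE_{p_t}n^2$ in norm and $O(s)$ in mean counts. The map $\pi[\cdot]$ is uniformly continuous on bounded sets. Together with (8), this proves (a).

*Step 4: increments.* Write $M_{t+1}-M_t=D_t+\xi_t$, where
$$D_t=\frac{s\operatorname{Cov}_{p_t}(k,\varphi)}{1+sE_{p_t}\varphi}$$
and $\xi_t$ is the centred average of $N$ independent count vectors drawn from $r_t$. For $N=\infty$, $\xi_t=0$. The conditional covariance of $\xi_t$ is
$$V_t=\frac1N\big[\operatorname{Cov}k(C)+\operatorname{Cov}k(S)\big],$$
computed under the cut law of $\tilde p_t$.

These covariances are Lipschitz in $\|\cdot\|$ on distributions of bounded mean size. At a Lagrange distribution the bracket equals $\Gamma$, because $C$ and $S$ are independent. Step 3 therefore gives
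$$\big\langle|D/\delta-\gamma b(M)|\big\rangle\to0,\qquad\big\langle|V/\delta-\eta\Gamma(M)|\big\rangle\to0.\tag{12}$$

Put $m(\xi)=\min(|\xi|^2,|\xi|^3)$. Split $\xi_t=\xi'+\xi''$ into the centred contributions of children with $n\le\Lambda$ and with $n>\Lambda$. We have $m(\xi_t)\le8|\xi'|^3+4|\xi''|^2$, and conditionally on $p_t$,
$$\mathbb E|\xi'|^3\le B\Lambda^3N^{-3/2},\qquad\mathbb E|\xi''|^2\le E_{r_t}[n^2;\,n>\Lambda]/N.$$
By (10),
$$\langle m(\xi)/\delta\rangle\to0.\tag{13}$$

*Step 5: passage to the limit.* We use the Aldous–Rebolledo criterion [16]. It says that square-integrable semimartingales with tight marginals are tight if the increments of their drifts and predictable brackets, over intervals of vanishing length starting at stopping times, tend to zero in probability.

For the process stopped at $\zeta$, we have $|D_t|\le B\delta$. By (12), its bracket is within $o(1)$ in $L^1$ of a uniformly Lipschitz function of time. So the criterion applies. By (13) the largest jump tends to zero in probability. By (8) the unstopped processes are also tight, with continuous limits.

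Let $g$ be smooth with compact support. Taylor's formula, (12) and (13) show that
$$g(M_{t\wedge\zeta})-\delta\sum_{j<t\wedge\zeta}\mathcal Lg(M_j)$$
differs from a martingale by $o(1)$ in $L^1$, uniformly for $t\le t_1$. The unstopped expression is bounded, and it differs from the stopped one only on the event in (8). Letting $R\to\infty$ shows that every limit solves the martingale problem.

Where all coordinates are positive, $b$ and $\Gamma$ are smooth. A smooth nonnegative definite matrix function has a locally Lipschitz square root [17, Section 5.2]. This gives local uniqueness and proves (b).

If $\eta=0$, the limit solves $M'=\gamma b(M)$. Since $|b_f(M)|\le M_f$, no coordinate vanishes or explodes in finite time. This proves (c). ∎

## 6. Deriving the Laws of Bloat

### 6.1. Covariances in the Lagrange Family

**Lemma 16.** *Let $g$ be bounded by a power of the size, and put $\bar g(q)=E_{\pi_q}g$. Under $\pi_q$,*
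$$\operatorname{Cov}(k_f-q_fn,\,g)=q_f\nabla_f\bar g,\qquad\operatorname{Cov}(n,g)=\mathcal D\bar g/\varepsilon.\tag{14}$$
*With $x=M/\mu$, the following hold uniformly in $q$:*
$$|x-q|=O(\mu^{-1/2}),\qquad\operatorname{Var}n=2\mu^2+O(\mu^{3/2}),\qquad\operatorname{Var}(k_f-x_fn)=O(\mu).\tag{15}$$

*Proof.* For $q_f>0$, the derivative $\nabla_f\log\pi_q(T)$ is $k_f/q_f-n$ plus a term independent of $T$. This gives the first identity, which is trivial when $q_f=0$. Multiply it by $1-a_f$ and sum over $f$. Using (1) and $\sum_fq_f\nabla_f=0$, we get the second.

By (2),
$$x_f-q_f=\frac{q_f(a_f-\lambda)}{\varepsilon\mu},\tag{16}$$
so (3) gives the first estimate.

Next, $\mathcal D\varepsilon=-(\beta+\lambda\varepsilon)$ and $\mathcal D\beta=O(1)$. Differentiating (2),
$$\operatorname{Var}n=\mathcal D\mu/\varepsilon=2\beta^2\varepsilon^{-4}+O(\varepsilon^{-3})=2\mu^2+O(\mu^{3/2}).$$

Finally, apply (14) to $g=k_f$ and $g=n$, and then use (2):
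$$\operatorname{Var}(k_f-q_fn)=q_f(\nabla_fM_f-q_f\nabla_f\mu)=q_f(1-q_f)\mu+O(\varepsilon^{-2})=O(\mu).$$
Also $(x_f-q_f)^2\operatorname{Var}n=O(\mu)$, which completes the proof. ∎

Taking $g=\varphi$ in (14) and using (16), we obtain
$$\sum_fb_f=\frac\kappa\varepsilon,\qquad b_f-x_f\sum_gb_g=q_f\nabla_f\Phi-\frac{\kappa\,q_f(a_f-\lambda)}{\varepsilon^2\mu}.\tag{17}$$
By (3), the second expression is bounded wherever $\nabla\Phi$ is. Selection therefore changes the proportions of the primitives at a rate of only $O(1/\mu)$.

### 6.2. Regular Fitness Functions

*Proof of Proposition 8.* In case (a),
$$\Phi=\varphi_\infty-\varepsilon\sum_T(\varphi_\infty-\varphi(T))|T|q^T$$
is a polynomial. At criticality $\varepsilon=0$ and $\mathcal D\varepsilon=-\beta$, which gives the formula.

In case (b), let the row vector $\omega(q)$ be the law of the value of a Galton–Watson tree. By Scheffé's lemma it is continuous in $q$ up to and including criticality. It solves $\omega=\Psi(q,\omega)$, where $\Psi$ is the polynomial map giving the law of a random primitive applied to independent arguments of law $\omega$.

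The derivative of $\Psi$ in $\omega$ is right multiplication by the matrix
$$J(v,v')=\sum_fq_f\sum_{i=1}^{a_f}\Pr\big(f(Y_1,\dots,Y_{i-1},v,Y_{i+1},\dots,Y_{a_f})=v'\big),$$
where the $Y_j$ are independent with law $\omega$. The row sums of $J$ equal $\lambda$, so $J$ preserves row vectors of sum zero.

At $q^*$ the matrix $J$ is stochastic. If the constant context has its hole at depth $j$, then $J^j$ has a strictly positive column. Hence $J^j$ strictly contracts zero-sum vectors in $\ell^1$, and $\mathrm{Id}-J$ is invertible on them. By the implicit function theorem, $\omega(q)$ extends smoothly to a neighbourhood of $q^*$.

Let $z(q)$ be the law of the value under $\pi_q$. The decomposition of a context into levels in Subsection 5.1 gives $z=\varepsilon\sum_{j\ge0}\omega J^j$. Thus $z=\varepsilon\omega+zJ$, or equivalently
$$(z-\omega)(\mathrm{Id}-J)=\omega J-\lambda\omega.$$
Both $z-\omega$ and the right side have sum zero. So $z$ extends smoothly as well, and $\Phi$ is a linear function of $z$. ∎

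### 6.3. Deriving Theorem 9

The identity $\mu'=\kappa/\varepsilon$ is the first part of (17). Together with (2), it gives
$$(\sqrt\mu)'=\frac{\kappa}{2\varepsilon\sqrt\mu}=\frac{\kappa}{2\sqrt{\beta+\varepsilon(2-\varepsilon)}}.\tag{18}$$
By the second part of (17), $|x'|=O(1/\mu)$ wherever $\nabla\Phi$ is bounded.

(a) Choose $\rho>0$ such that, within distance $2\rho$ of $q^*$, the gradient of $\Phi$ is bounded and $\kappa\ge\kappa(q^*)/2$. Suppose that $|x(0)-q^*|\le\rho/2$. By (15), we may take $\mu(0)$ so large that $|x-q|\le\rho$ whenever $\mu\ge\mu(0)$.

As long as $|x-q^*|\le\rho$, equations (3) and (18) give
$$\sqrt{\mu(\tau)}\ge\sqrt{\mu(0)}+c_1\tau,\qquad c_1=\kappa(q^*)/4a.$$
During this time the total variation of $x$ is at most a constant times
$$\int_0^\infty\frac{d\tau}{(\sqrt{\mu(0)}+c_1\tau)^2}=\frac1{c_1\sqrt{\mu(0)}}.$$
For large $\mu(0)$ that variation is less than $\rho/2$. So $x$ never leaves the ball, and it converges.

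Since $\mu\to\infty$, we have $\varepsilon\to0$ and $q-x\to0$. The common limit $q^\infty$ is critical and $\kappa(q^\infty)>0$. By (18), $(\sqrt\mu)'\to\kappa/(2\sqrt\beta)$, which gives the asymptotics of the size. Those of the depth follow from $\varepsilon^2\mu\to\beta$.

(b) The set $\{\lambda\le1\}$ is compact, so $\nabla\Phi$ is bounded on all subcritical vectors. By (3) and (18), $\sqrt\mu=O(\tau)$.

Suppose that $\sqrt{\mu(\tau)}\ge c_2\tau$ for arbitrarily large $\tau$, where $c_2>0$. For such a $\tau$, consider the last earlier time at which $\sqrt\mu=c_2\tau/2$. By the mean value theorem, at some time between the two we have
$$\sqrt\mu\ge c_2\tau/2,\qquad(\sqrt\mu)'\ge c_2/2.$$
At that time $\kappa\ge c_2$, by (3) and (18). Along a subsequence of these times, $\mu\to\infty$ and $x$ converges to a critical $q^*$ with $\kappa(q^*)\ge c_2$. Part (a) applies from any sufficiently late one of them.

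If no such $c_2$ exists, then $\mu/\tau^2\to0$. ∎

### 6.4. Deriving Theorem 10

By Itô's formula, (15) and (17), the drift of $\sqrt\mu$ is
$$\frac{\gamma\kappa}{2\varepsilon\sqrt\mu}-\frac{\operatorname{Var}n}{8\mu^{3/2}}=\frac{\gamma\kappa}{2\varepsilon\sqrt\mu}-\frac{\sqrt\mu}4+O(1).\tag{19}$$
Its quadratic variation grows at the rate
$$\frac{\operatorname{Var}n}{4\mu}=\frac\mu2+O(\sqrt\mu).\tag{20}$$

(a) Here $\kappa$ is bounded, so (19) is at most $c_3(1+\gamma)-\sqrt\mu/4$ for a constant $c_3$. Thus $e^{\tau/4}\big(\sqrt\mu-4c_3(1+\gamma)\big)$ is a local supermartingale, bounded below on bounded intervals. Fatou's lemma gives the claim with $c_0=4c_3$.

(b) Put $X^\gamma=\sqrt\mu/\gamma$. Stop the process when $X^\gamma$ leaves a fixed interval $[1/A,A]$, or when $x$ leaves a small fixed ball around $q^*$. Until then $\mu$ is of order $\gamma^2$.

By Itô's formula, the drift of $x_f$ is
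$$\frac\gamma\mu\Big(b_f-x_f\sum_gb_g\Big)-\frac{\operatorname{Cov}(k_f-x_fn,\,n)}{\mu^2}.$$
This is $O(1/\gamma)$ by (15), (17) and the Cauchy–Schwarz inequality. The quadratic variation of $x_f$ grows at the rate $\operatorname{Var}(k_f-x_fn)/\mu^2=O(1/\gamma^2)$. Therefore $x$, and with it $q$, tends to $q^*$ in probability, uniformly on bounded intervals up to the stopping time.

By (19) and (20), the drift of $X^\gamma$ is then $c-X^\gamma/4+o(1)$, and its quadratic variation rate is $(X^\gamma)^2/2+o(1)$. The stopped processes are tight by the criterion of Step 5, and their limits solve (4) until they reach the boundary of $[1/A,A]$. Equation (4) has the unique solution
$$X(\tau)=Z(\tau)\Big(X_0+c\int_0^\tau\frac{du}{Z(u)}\Big),\qquad Z(\tau)=e^{-\tau/2+W(\tau)/\sqrt2}.$$
It is positive and finite at all times, so letting $A\to\infty$ removes the stopping.

The speed density of (4) is proportional to $X^{-3}e^{-4c/X}$, which is integrable on $(0,\infty)$. This nonexplosive one-dimensional diffusion therefore converges in law to the normalized density, which is that of $4c/G$. ∎

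## 7. Conclusions and Further Work

Under weak selection, a large GP population with subtree crossover is described by its mean primitive counts alone. For regular problems without unary primitives, the limiting dynamics bloats at most quadratically. It bloats exactly quadratically from large programs with a positive bloat coefficient, and drift limits the size to order $1+(Ns)^2$. The penalty on small programs proposed by crossover bias theory and the semantics of a Boolean problem both act through the same coefficient $\kappa$.

We have not determined the growth rate for fixed $s$ as time tends to infinity, and the theorems make no claim about it. Under tournament selection, the size distributions reported in [5] differ from the Lagrange family, and the limit proposed there is linear in $N$. That regime needs further ideas. It also remains to treat crossover points biased towards internal nodes, and crossover restricted by types, such as the equivalence classes of rollout states in [1].

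## References

[1] Mitavskiy, B., Rowe, J. and Cannings, C. (2011). A version of Geiringer-like theorem for decision making in the environments with randomness and incomplete information. arXiv:1110.4657.

[2] Geiringer, H. (1944). On the probability theory of linkage in Mendelian heredity. *Annals of Mathematical Statistics*, 15: 25–57.

[3] Mitavskiy, B. and Rowe, J. (2005). A schema-based version of Geiringer's theorem for nonlinear genetic programming with homologous crossover. *Foundations of Genetic Algorithms 8*, 156–175.

[4] Langdon, W. B. (2000). Quadratic bloat in genetic programming. *GECCO-2000*, 451–458.

[5] Langdon, W. B. (2017). Long-term evolution of genetic programming populations. arXiv:1703.08481.

[6] Poli, R., Langdon, W. B. and Dignum, S. (2007). On the limiting distribution of program sizes in tree-based genetic programming. *EuroGP-2007*, 193–204.

[7] Dignum, S. and Poli, R. (2007). Generalisation of the limiting distribution of program sizes in tree-based genetic programming and analysis of its effects on bloat. *GECCO-2007*.

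[8] Poli, R. and McPhee, N. F. (2003). General schema theory for genetic programming with subtree-swapping crossover: Part II. *Evolutionary Computation*, 11(2): 169–206.

[9] Doerr, B., Kötzing, T., Lagodzinski, J. A. G. and Lengler, J. (2017). Bounding bloat in genetic programming. *GECCO-2017*.

[10] Kötzing, T., Lagodzinski, J. A. G., Lengler, J. and Melnichenko, A. (2018). Destructiveness of lexicographic parsimony pressure and alleviation by a concatenation crossover in genetic programming. arXiv:1805.10169.

[11] Nagylaki, T. (1993). The evolution of multilocus systems under weak selection. *Genetics*, 134: 627–647.

[12] Ethier, S. N. and Nagylaki, T. (1980). Diffusion approximations of Markov chains with two time scales and applications to population genetics. *Advances in Applied Probability*, 12: 14–49.

[13] Rabinovich, Y., Sinclair, A. and Wigderson, A. (1992). Quadratic dynamical systems. *FOCS 1992*.

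[14] Caputo, P. and Sinclair, A. (2016). Entropy production in nonlinear recombination models. arXiv:1609.06897.

[15] Langdon, W. B. (1999). Scaling of program fitness spaces. *Evolutionary Computation*, 7(4): 399–428.

[16] Joffe, A. and Métivier, M. (1986). Weak convergence of sequences of semimartingales with applications to multitype branching processes. *Advances in Applied Probability*, 18: 20–65.

[17] Stroock, D. W. and Varadhan, S. R. S. (1979). *Multidimensional Diffusion Processes*. Springer.
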